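# Lie Algebraic Variance Formulas at Every Depth: Barren Plateaus Without 2-Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lie algebraic theory of barren plateaus gives the variance of a variational loss when the circuit forms a 2-design over its dynamical Lie group. The depth needed to approach such a design cannot be bounded in terms of the dimension of the Lie algebra. Here we remove the design assumption for layered circuits with arbitrary generators. First, we prove a variance formula, with multiplicative error, for any subalgebra whose group can be implemented with $r$ layers. It holds at every depth beyond $r^2$ times a polynomial in the dimension and the number of generators, and it recovers the known formula at infinite depth. Second, we prove that the variance at depth $L$ is comparable to the squared range of the loss at depth $\sqrt L$, with constants that depend only on the same two numbers. For palindromic layers the comparison has only polynomial losses, and the lower bound carries the optimal inverse-dimension factor. For a general gate order we show that an exponential loss is unavoidable.

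## I. Introduction

A variational quantum algorithm adjusts the angles of a circuit so as to minimize an expectation value. If this loss concentrates exponentially over random angles, one speaks of a barren plateau (BP), and resolving a descent direction takes exponentially many measurements [1, 2].

Ragone et al. [3] traced this concentration to the dynamical Lie algebra (DLA) of the circuit. Their main theorem computes the variance exactly under two hypotheses: the state or the observable lies in the DLA, and the circuit forms a 2-design over the associated group. Fontana et al. [4] obtained the analogous result for gradients. The first hypothesis has since been removed, for matchgates by Diaz et al. [5], and in general by Alcântara, Morais and Chaves [6] and, for gradients, by Xie, Szpankowski and Grama [7]. These formulas all retain the second hypothesis.

That hypothesis is restrictive even for small algebras. The generators $Z$ and $Z+\alpha X$ produce $\mathfrak{su}(2)$ for every $\alpha\neq0$, yet the depth needed to approach a design diverges as $\alpha\to0$. The finite-depth error bound of Ref. [3] is additive and depends on a spectral gap, and numerical studies find marked deviations from the deep-circuit prediction [8, 9]. Polynomial convergence is known when the gates are drawn from an orthogonal basis of a small DLA [4]. There are also bounds without a global design for Pauli rotations [10], for layers of local designs [11], and for small parameter patches [12]. Margeta-Cacace [13] expresses finite-depth corrections through the density of the circuit ensemble relative to a Haar measure. To our knowledge, none of these results controls the variance at a prescribed depth uniformly over all generators.

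In this work we obtain such control. Our estimates involve no spectral gap, and their constants do not depend on the norms, spectra or locality of the generators. They rest on one fact: long before a circuit approaches a design, its second moments are almost invariant, in the multiplicative sense, under all circuits of roughly the square root of its depth.

## II. Results

### A. Loss function and barren plateaus

Let $H_1,\dots,H_K$ be arbitrary Hermitian operators on $n$ qubits, with repetitions allowed. We consider the circuit

$$U(\boldsymbol\theta)=U_L\cdots U_1,\qquad U_l=e^{i\theta_{l,K}H_K}\cdots e^{i\theta_{l,1}H_1}.$$

The angles are independent and uniform on $[-\pi,\pi]$. Other widths are covered by rescaling the generators. For a state $\rho$ and an observable $O$, the loss is

$$\ell_{\boldsymbol\theta}=\operatorname{Tr}[\rho_{\boldsymbol\theta}O],\qquad \rho_{\boldsymbol\theta}=U(\boldsymbol\theta)\rho\, U(\boldsymbol\theta)^\dagger .$$

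We write $\operatorname{Var}_L=\operatorname{Var}_L(\rho,O)$ for its variance at depth $L$. A BP means that $\operatorname{Var}_L\in\mathcal O(b^{-n})$ for some $b>1$. The *amplitude* at depth $r$ is half the range of the loss over all $r$-layer circuits,

$$\mathcal A_r=\tfrac12\Big(\max_{\boldsymbol\theta\in[-\pi,\pi]^{rK}}\ell_{\boldsymbol\theta}-\min_{\boldsymbol\theta\in[-\pi,\pi]^{rK}}\ell_{\boldsymbol\theta}\Big).$$

We call the layers *palindromic* if $K$ is even and $H_k=H_{K+1-k}$ for all $k$. Any layer becomes palindromic when its mirror image is appended, and this leaves the DLA unchanged.

### B. Dynamical Lie algebra

The DLA $\mathfrak g$ is the real Lie algebra generated by $iH_1,\dots,iH_K$. Every subalgebra $\mathfrak h\subseteq\mathfrak g$ splits into simple ideals and a center,

$$\mathfrak h=\mathfrak h_1\oplus\dots\oplus\mathfrak h_q\oplus\mathfrak z .$$

For Hermitian $A$, let $A_{\mathfrak h}$ be its Hilbert–Schmidt projection onto $i\mathfrak h$, and let $\mathcal P_{\mathfrak h}(A)=\operatorname{Tr}[A_{\mathfrak h}^2]$ be its $\mathfrak h$-purity. Theorem 1 of Ref. [3] states the following. If $O\in i\mathfrak h$, $\sigma$ is any state, and $h$ is Haar random in the closure of the group $e^{\mathfrak h}$, then

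$$\mathbb E_h\operatorname{Tr}[h\sigma h^\dagger O]=\operatorname{Tr}[\sigma O_{\mathfrak z}],\qquad 
\operatorname{Var}_h\operatorname{Tr}[h\sigma h^\dagger O]=\sum_{j=1}^q\frac{\mathcal P_{\mathfrak h_j}(\sigma)\mathcal P_{\mathfrak h_j}(O)}{\dim\mathfrak h_j}. \tag{1}$$

We fix a real space $\mathcal V$ of Hermitian operators that contains $O$ or $\rho$ and is invariant under each map $i[H_k,\cdot\,]$. We set $d=\dim\mathcal V$. Under the hypothesis of Ref. [3] one can take $\mathcal V=i\mathfrak g$. Other examples are the Majorana operators of a fixed degree for free-fermion circuits, and the permutation-invariant operators for permutation-invariant circuits.

Conjugation by the circuit acts on $\mathcal V$ as an orthogonal matrix $T$. Since $\mathcal V^\perp$ is invariant too, $\ell_{\boldsymbol\theta}=\langle O_{\mathcal V},T\rho_{\mathcal V}\rangle$, where the subscript denotes projection onto $\mathcal V$. Let $\mathcal B_r$ be the set of matrices $T$ produced by $r$ layers. These sets are compact, increase with $r$, and satisfy $\mathcal B_r\mathcal B_s=\mathcal B_{r+s}$. We call $\mathfrak h$ *$r$-reachable* if every element of $e^{\mathfrak h}$ acts on $\mathcal V$ as a matrix in $\mathcal B_r$.

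Throughout, $C$ is a universal constant, $r\geq1$ and $0<\epsilon\leq1$. The notation $a\approx_\epsilon b$ means $e^{-\epsilon}b\leq a\leq e^\epsilon b$. We put

$$\kappa=K^3d^8\ \text{ in general},\qquad \kappa=Kd^4\ \text{ for palindromic layers}.$$

### C. Main result

Our first theorem extends the variance formula to circuits that may be far from a design.

**Theorem 1.** *Take $\mathcal V=i\mathfrak g$, so that $d=\dim\mathfrak g$. Let $\mathfrak h\subseteq\mathfrak g$ be $r$-reachable and let $O\in i\mathfrak h$. Then, for every state $\rho$ and every depth $L\geq C\kappa r^2/\epsilon^2$,*

$$\operatorname{Var}_L(\rho,O)\approx_\epsilon\sum_{j=1}^q\frac{\mathbb E_{\boldsymbol\theta}[\mathcal P_{\mathfrak h_j}(\rho_{\boldsymbol\theta})]\,\mathcal P_{\mathfrak h_j}(O)}{\dim\mathfrak h_j}+\operatorname{Var}_L(\rho,O_{\mathfrak z}). \tag{2}$$

*If the layers are palindromic, then also*

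$$\operatorname{Var}_L(\rho,O)\geq\frac{e^{-2\epsilon}}{\dim\mathfrak g}\sum_{j=1}^q\mathcal P_{\mathfrak h_j}(\rho)\,\mathcal P_{\mathfrak h_j}(O). \tag{3}$$

The last term of Eq. (2) is absent when $\mathfrak h$ is semisimple. Replacing $U$ by $U^\dagger$ gives the same theorem with the roles of $\rho$ and $O$ exchanged.

For $\mathfrak h=\mathfrak g$, the circuit conserves the purities and commutes with $O_{\mathfrak z}$. The right side of Eq. (2) is then exactly the formula of Ref. [3]. Since $\mathfrak g$ is always $r$-reachable for some $r$ (see Methods), that formula is the limit $L\to\infty$ of Theorem 1. In this special case, standard comparison arguments for spectral gaps [14] also give convergence.

The new content lies in proper subalgebras. The circuit may need an arbitrarily long time to explore $e^{\mathfrak g}$, and Eq. (2) holds throughout that time. The remaining generators act only by changing the average purity of the state. By Eq. (3), for palindromic layers they can do no worse than replace each denominator $\dim\mathfrak h_j$ by $\dim\mathfrak g$.

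### D. The variance at every depth

Our second theorem needs no reachable subalgebra, and neither $\rho$ nor $O$ has to lie in the DLA.

**Theorem 2.** *Let $\mathcal V$ be any invariant space as above.*

*(a) For every gate order and every $L\geq C\kappa$,*

$$e^{-CK^4d^{10}}\,\mathcal A_{\lceil\sqrt L\rceil}^2\leq\operatorname{Var}_L\leq e^{CKd^6}\,\mathcal A_{\lceil\sqrt L\rceil}^2 .$$

*(b) For every gate order, every $L\geq1$ and every $R$ with $R^2\geq CKd^6L$,*

$$\operatorname{Var}_L\leq50\,\mathcal A_R^2 .$$

*(c) For palindromic layers and every $L\geq CKd^4r^2/\epsilon^2$,*

$$\operatorname{Var}_L\geq e^{-\epsilon}\,\frac{\mathcal A_r^2}{d}.$$

Thus a random circuit of depth $L$ fluctuates as much as an optimized circuit of depth $\sqrt L$ can vary. Part (a) states this at a single scale. Parts (b) and (c) make the constants polynomial, at the price of a polynomial factor in the scale.

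The factor $1/d$ in (c) is optimal. Suppose that $\mathfrak g$ is simple, that $\rho_{\mathfrak g}$ is proportional to $O\in i\mathfrak g$, and that $-O$ is conjugate to $O$ under $e^{\mathfrak g}$. Then $\mathcal A_r^2=\mathcal P_{\mathfrak g}(\rho)\mathcal P_{\mathfrak g}(O)$ for large $r$, and $\operatorname{Var}_L$ tends to $\mathcal A_r^2/d$.

### E. Barren plateaus at a single depth

Suppose that $K$ and $d$ are polynomial in $n$ and that the layers are palindromic. By Theorem 2(c), a BP at one depth $L$ forces the entire landscape to be exponentially flat at all depths up to $\sqrt{L/(CKd^4)}$. Hence an inverse-polynomial amplitude at polynomial depth excludes a BP at *every* depth beyond a polynomial threshold.

This conclusion fails for general gate orders.

**Proposition 1.** *For every even $n\geq64$ and every $L\geq1$, there is a circuit on $n$ qubits with $K=n$ and $\dim\mathfrak g\leq4$, and a projector $O=\rho$ in an invariant space of dimension $d\leq n^4$, such that*

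$$\mathcal A_1\geq\frac1{4L},\qquad \operatorname{Var}_L\leq5e^{-n/500}.$$

Here $L$ may be any polynomial in $n$. Therefore the lower constant in Theorem 2(a) cannot be inverse-polynomial in $K$ and $d$, and Theorem 2(c) does not extend to all orders. This BP is caused by the gate order alone, through an accumulated geometric phase. For large polynomial $L$, mirroring the layers removes it.

## III. Discussion

The 2-design hypothesis makes the circuit ensemble invariant, to second order, under the whole dynamical group. We have replaced it by an approximate invariance under short circuits, which always holds. This is enough to extend the Lie algebraic formula and to bound the variance from both sides at each depth.

Our results have limits. The depth thresholds are polynomial in $d$, so they say little about polynomial-depth circuits when every admissible space $\mathcal V$ is exponentially large. We have not optimized the exponents, and we do not treat noise between gates. A large variance also does not guarantee successful training.

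Proposition 1 uses a growing number of generators. We do not know whether, for bounded $K$ and an arbitrary order, Theorem 2(c) holds with a polynomial loss in $d$.

## IV. Methods

### A. Approximate invariance

Theorem 1 and the lower bounds in Theorem 2 follow from the next result.

**Theorem 3.** *Let $T,T'$ be the matrices of two independent circuits of depth $L\geq C\kappa r^2/\epsilon^2$. For all $g,g'\in\mathcal B_r$ and every real linear function $y$ of a pair of matrices,*

$$\mathbb E\big[y(gT,g'T')^2\big]\approx_\epsilon\mathbb E\big[y(T,T')^2\big].$$

Two copies are used because the function

$$y_0(T,T')=\langle O_{\mathcal V},(T-T')\rho_{\mathcal V}\rangle \tag{4}$$

has mean square $2\operatorname{Var}_L$.

The proof follows the log-determinant of the second-moment matrix. This quantity increases with depth, and a small increment forces approximate invariance. An induction over scales bounds its increase during a doubling of the depth, uniformly in the generators.

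Several ingredients adapt known ideas. Entropy increments as a source of regularity go back to Nash [15] and were used for random walks in Ref. [16]. Choosing a good scale from the growth of a Gram determinant appears in Kleiner's proof of Gromov's theorem [17]. Lemma 1 below uses Alberti's variational argument for the fidelity [18], Lemma 2 is a Turán-type estimate [19], and Lemma 4 uses Davies' exponential weights [20]. Proposition 1 exploits the dragging of a state by repeated measurements [21]. Estimates that are uniform over the geometry of a compact group were studied in Ref. [22].

### B. Reachability of the full algebra

The gates generate $e^{\mathfrak g}$ as a group [23], and the image of this group acting on $i\mathfrak g$ is compact. The compact sets $\mathcal B_r$ exhaust the image, so one of them has interior by Baire's theorem. Finitely many translates of that set cover the image. Hence $\mathfrak g$ is $r$-reachable on $\mathcal V=i\mathfrak g$ for some $r$.

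### C. Examples

(i) *Alternating ansätze.* Suppose that $H_1$ and $H_2$ have integer spectra and that $\rho$ commutes with $H_1$. This is the case for the quantum approximate optimization algorithm on an unweighted graph. Two consecutive gates with the same generator have the law of a single gate, and a first gate generated by $H_1$ acts trivially. The usual $L$-layer ansatz is therefore equivalent to $L$ palindromic layers $(H_1,H_2,H_2,H_1)$, and Theorem 2(c) applies.

(ii) *Free fermions.* Take palindromic layers that contain the generators $Z_j$ and $X_jX_{j+1}$ on a segment of $w\geq3$ sites. Let all other generators be arbitrary quadratic Majorana Hamiltonians, of any range and strength. The segment generates $\mathfrak h\cong\mathfrak{so}(2w)$, which is $w(2w-1)$-reachable by Givens rotations.

For $\rho=|0\rangle\langle0|^{\otimes n}$ and $O=Z_p$ inside the segment, $\mathcal P_{\mathfrak h}(\rho)\mathcal P_{\mathfrak h}(O)=w$. Equation (3) gives

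$$\operatorname{Var}_L\geq\frac{w}{e^2\,n(2n-1)}\qquad\text{for all }L\geq64\,CKn^8w^4 .$$

This holds although weak couplings can delay convergence to a design for arbitrarily long.

# Supplemental Information

## Supplementary Note 1: Four lemmas

In this note $E$ is a Euclidean space of dimension $m$. A *gate* is a map $R_\theta=e^{\theta Z}$ with $|\theta|\leq\pi$, where $Z$ belongs to a fixed finite set of antisymmetric maps. A *random gate* has fixed $Z$ and uniform $\theta$. Matrix inequalities refer to the positive semidefinite order.

**Lemma 1.** *Let $W,W'$ be independent, identically distributed orthogonal maps of $E$, and let $S=W^{\mathsf T}W'$. Then $\mathbb E[SXS^{\mathsf T}]\geq X/m$ for all $X\geq0$. A random gate satisfies $\mathbb E[RXR^{\mathsf T}]\geq X/(2m)$.*

*Proof.* By linearity, it suffices to show that $\mathbb E\langle b,Sa\rangle^2\geq\langle b,a\rangle^2/m$ for all vectors $a,b$. Put $A=\mathbb E[Waa^{\mathsf T}W^{\mathsf T}]$ and $B=\mathbb E[Wbb^{\mathsf T}W^{\mathsf T}]$. Then $\mathbb E\langle b,Sa\rangle^2=\operatorname{Tr}[AB]$.

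For $M=A+\lambda\mathbb 1$ with $\lambda>0$, the Cauchy–Schwarz inequality gives

$$\langle a,b\rangle^2=\big(\mathbb E\langle M^{-1/2}Wa,M^{1/2}Wb\rangle\big)^2\leq\operatorname{Tr}[M^{-1}A]\operatorname{Tr}[MB]\leq m\operatorname{Tr}[MB].$$

Now let $\lambda\to0$.

For the last claim, the uniform density on $[-\pi,\pi]$ is at least half the density of the difference of two independent uniform angles in $[-\pi/2,\pi/2]$. Apply the first claim to that difference. ∎

Suppose the layers are palindromic. The gate sequence of any number of layers is then a palindrome of even length. The angles are symmetric, so the circuit has the law of $W^{\mathsf T}W'$, with $W'$ its first half. Lemma 1 therefore applies to palindromic circuits of every depth, and to direct sums of two independent copies.

**Lemma 2.** *Let $M$ be a real $D\times D$ matrix with spectrum in the closed unit disc, and let $0\leq j\leq2D$. Then $M^j=\sum_{i<D}c_iM^i$ with real coefficients satisfying $\sum_i|c_i|\leq9^D$.*

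*Proof.* Let $z_0,\dots,z_{D-1}$ be the eigenvalues. The remainder of $z^j$ modulo the characteristic polynomial is real. In Newton's form it equals $\sum_{i<D}a_i\prod_{l<i}(z-z_l)$, where $a_i$ is the divided difference of $z^j$ at $z_0,\dots,z_i$.

This divided difference is a sum of $\binom ji$ monomials in the eigenvalues, so $|a_i|\leq\binom ji$. The absolute values of the coefficients of the remainder thus sum to at most $\sum_i\binom ji2^i\leq9^D$. The Cayley–Hamilton theorem finishes the proof. ∎

For $X,Y>0$, let $\operatorname{dist}(X,Y)$ be the least $s\geq0$ with $e^{-s}Y\leq X\leq e^sY$. This is a metric, and it is invariant under $X\mapsto gXg^{\mathsf T}$ for invertible $g$.

**Lemma 3.** *Let $S$ be a product of $2K$ independent random gates, let $X>0$, and put*

$$\Delta=\ln\det\mathbb E[SXS^{\mathsf T}]-\ln\det X .$$

*Then $\Delta\geq0$. If $\Delta\leq1$, every possible value $g$ of $S$ satisfies $\operatorname{dist}(gXg^{\mathsf T},X)\leq36\sqrt{K\Delta}$.*

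*Proof.* We first treat one gate. Write $X_\theta=R_\theta XR_\theta^{\mathsf T}$ and $Y=\mathbb EX_\theta$. Put $\Delta'=\ln\det Y-\ln\det X$, $b(\theta)=\operatorname{dist}(X_\theta,Y)$ and $\bar b=\mathbb E\,b(\theta)$.

The matrix $Y^{-1/2}X_\theta Y^{-1/2}$ has mean $\mathbb 1$ and determinant $e^{-\Delta'}$. If its eigenvalues are $e^{u_i}$, then

$$\Delta'=\mathbb E\sum_i(e^{u_i}-1-u_i),\qquad b(\theta)=\max_i|u_i| .$$

We have $e^u-1-u\geq u^2/(2+|u|)$, and $s^2/(2+s)$ is convex for $s\geq0$. Jensen's inequality gives $\Delta'\geq\bar b^2/(2+\bar b)$. Hence $\Delta'\geq0$ and $\bar b\leq\sqrt{2\Delta'}+\Delta'$.

Next we pass from the mean to every angle. On any subinterval of $[-\pi,\pi]$ of length $\pi$, the mean of $b$ is at most $2\bar b$. Fix $|s|\leq\pi$. The distance $\operatorname{dist}(X_{\theta+s},X_\theta)$ does not depend on $\theta$, and it is at most $b(\theta+s)+b(\theta)$. Averaging over an interval $I$ of length $\pi$ with $I,\,I+s\subseteq[-\pi,\pi]$ bounds it by $4\bar b$. Each $\theta\in[-\pi,\pi]$ is within $\pi$ of some $\theta'$ with $b(\theta')\leq2\bar b$. Therefore $b(\theta)\leq6\bar b$.

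Now apply this to the $2K$ gates in turn, each acting on the averaged output of the previous ones. The increments $\Delta_i\geq0$ sum to $\Delta$. By invariance and the triangle inequality, for $\Delta\leq1$,

$$\operatorname{dist}\big(gXg^{\mathsf T},\mathbb E[SXS^{\mathsf T}]\big)\leq6\sum_i\big(\sqrt{2\Delta_i}+\Delta_i\big)\leq18\sqrt{K\Delta}.$$

This also holds for $g=\mathbb 1$, and the claim follows. ∎

**Lemma 4.** *Let $\|\cdot\|$ be any norm on $E$ in which every gate has operator norm at most $e^\delta$. If $S$ is a product of $N$ independent random gates in any fixed order, then*

$$\mathbb E\|S\|^2\leq18\,e^{27mN\delta^2}.$$

*Proof.* Put $w(v)=\max(1,\|v\|)^{-3m}$ and $\eta=3m\delta$. For a random gate $R$, define two operators on the real space $L^2(E,dv)$:

$$Pf(v)=\mathbb Ef(Rv),\qquad \widetilde Pf(v)=(wPw^{-1}f)(v)=\mathbb E[e^{\xi}f(Rv)].$$

Here $\xi=\ln w(v)-\ln w(Rv)$. The inverse of a gate is a gate, so $|\xi|\leq\eta$. We claim that

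$$\|\widetilde P\|_{2\to2}\leq e^{3\eta^2}. \tag{5}$$

For $\eta>1$ this follows from $\|\widetilde P\|_{2\to2}\leq e^\eta$.

For $\eta\leq1$, put $Yf(v)=\mathbb E[\xi f(Rv)]$. Then $\|Y\|_{2\to2}\leq\eta$ and $\|\widetilde P-P-Y\|_{2\to2}\leq\eta^2$. The substitution $(v,\theta)\mapsto(R_\theta v,-\theta)$ preserves the measure and reverses the sign of $\xi$. Hence $\langle f,Yf\rangle=0$.

By Stone's theorem, $P=\sin(\pi\Theta)/(\pi\Theta)$ for a self-adjoint operator $\Theta$. Its spectrum therefore lies in $[-1/3,1]$, where $(1-x)^2\leq2(1-x^2)$. For $\|f\|_2=1$ and $u=\|f-Pf\|_2$, we obtain

$$\|(P+Y)f\|_2^2=\|Pf\|_2^2+2\langle Pf-f,Yf\rangle+\|Yf\|_2^2\leq1-\tfrac12u^2+2u\eta+\eta^2\leq1+3\eta^2 .$$

Thus $\|\widetilde P\|_{2\to2}\leq1+\tfrac52\eta^2$, which proves Eq. (5).

Let $\Omega$ be the unit ball of $\|\cdot\|$ and let $\phi(v)=\|v\|^{2m}$. Radial integration gives $\|w\phi\|_2^2=\tfrac65|\Omega|$. Since $w=1$ on $\Omega$,

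$$\mathbb E\int_\Omega\|Sv\|^{2m}dv=\langle1_\Omega,\widetilde P_1\cdots\widetilde P_N(w\phi)\rangle\leq\sqrt{6/5}\,|\Omega|\,e^{3N\eta^2}.$$

Choose $v_0\in\Omega$ with $\|Sv_0\|=\|S\|$. On the set $\frac34v_0+\frac14\Omega\subseteq\Omega$ we have $\|Sv\|\geq\|S\|/2$. So the integral is at least $|\Omega|(\|S\|/4)^{2m}$. Taking $m$-th roots and using Jensen's inequality gives

$$\mathbb E\|S\|^2\leq16\,(6/5)^{1/(2m)}e^{27mN\delta^2}\leq18\,e^{27mN\delta^2}.\qquad∎$$

## Supplementary Note 2: Proof of Theorem 3

**Step 1: The second-moment matrix.** Let $S_t=T\oplus T'$ for two independent $t$-layer circuits. One layer of this doubled circuit is a product of $2K$ independent random gates, each of the form $R\oplus\mathbb 1$ or $\mathbb 1\oplus R$.

Let $E$ be the linear span of all products of these gates, with the Hilbert–Schmidt inner product. It is an algebra of dimension $m\leq2d^2$, and left multiplication by a gate is a gate on $E$. Define

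$$J_t=\mathbb E\,|S_t\rangle\langle S_t| .$$

This is the matrix of the quadratic form $y\mapsto\mathbb E[y(S_t)^2]$. We have $J_{t+1}=\mathbb E[SJ_tS^{\mathsf T}]$, where $S$ is a fresh layer acting on $E$ by left multiplication.

The range of $J_t$ is the span of the possible values of $S_t$. These spans are nested, and once two consecutive ones agree they equal $E$. Hence $J_t>0$ for $t\geq m-1$. For such $t$, put

$$F(t)=\ln\det J_t,\qquad \delta(t)=\max_g\operatorname{dist}(gJ_tg^{\mathsf T},J_t),$$

where $g$ ranges over single doubled layers. By Lemma 3, $F$ is nondecreasing, and

$$\delta(t)\leq36\sqrt{K\,[F(t+1)-F(t)]}\quad\text{whenever }F(t+1)-F(t)\leq1. \tag{6}$$

The function $\delta$ is nonincreasing. Indeed, for $L\geq t$, the matrix $S_L$ has the law of $S_tS'$, with $S'$ an independent circuit of depth $L-t$. Apply the inequalities $\mathbb E[y(gS_t)^2]\approx_{\delta(t)}\mathbb E[y(S_t)^2]$ to the linear function $v\mapsto y(vS')$, and average over $S'$. This gives $\delta(L)\leq\delta(t)$.

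**Step 2: Invariance controls other depths.** Give $E$ the norm $|v|_t^2=\langle v,J_t^{-1}v\rangle$. Each single doubled layer, and so each gate, has operator norm at most $e^{\delta(t)/2}$. By Lemma 4, both $\mathbb E\|S_s\|^2$ and $\mathbb E\|S_s^{-1}\|^2$ are at most $18e^{14mKs\delta(t)^2}$.

We also have $\mathbb E|S_t|_t^2=m$ and $|\mathbb 1|_t\leq\|S_t^{-1}\|\,|S_t|_t$. The Cauchy–Schwarz inequality yields

$$|\mathbb 1|_t^2\leq18m\,e^{14mKt\delta(t)^2}. \tag{7}$$

Finally, $J_s\leq\operatorname{Tr}[J_t^{-1}J_s]\,J_t$, and $\operatorname{Tr}[J_t^{-1}J_s]=\mathbb E|S_s|_t^2\leq|\mathbb 1|_t^2\,\mathbb E\|S_s\|^2$. Hence, for all $s\geq0$,

$$J_s\leq324\,m\,e^{14mK(s+t)\delta(t)^2}J_t . \tag{8}$$

**Step 3: Growth of the time average.** Put $D=4d^2$ and $c=24d^4$. In what follows, $\tau$ ranges over $c,2c,4c,\dots$, all of which are multiples of $D$. Define

$$\bar J_\tau=\frac1\tau\sum_{t<\tau}J_t,\qquad \bar F(\tau)=\ln\det\bar J_\tau .$$

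The matrix $J_t$ is a fixed linear function of $\mathbb E[S_t\otimes S_t]=M^t$, where $M$ is a $D\times D$ contraction. Apply Lemma 2 to $M^p$ with $p=\tau/D$. For $0\leq a<p$ and $0\leq j<2D$, it gives $J_{a+jp}\leq9^D\sum_{i<D}J_{a+ip}$. Summing over $a$ and $j$ gives $\bar J_{2\tau}\leq D9^D\bar J_\tau\leq e^{3D}\bar J_\tau$. Since $3Dm\leq c$,

$$\bar F(2\tau)\leq\bar F(\tau)+c. \tag{9}$$

Next, $\bar J_{4\tau}$ is at least half the average of $J_t$ over $2\tau\leq t<4\tau$. The concavity of $\ln\det$ and the monotonicity of $F$ then give

$$F(2\tau)\leq\bar F(4\tau)+m\ln2\leq\bar F(\tau)+3c. \tag{10}$$

**Step 4: Induction over scales.** We claim that

$$\bar F(\tau)-F(\tau)\leq Q\quad\text{for all }\tau, \tag{11}$$

where $Q=\mathcal O(K^2d^8)$ in general and $Q=c$ for palindromic layers.

For palindromic layers, Lemma 1 gives $J_s\leq mJ_\tau$ for all $s\leq\tau$. The left side of Eq. (11) is then at most $m\ln m\leq c$.

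In general, the second part of Lemma 1 gives $J_s\leq(2m)^{2Kc}J_c$ for $s\leq c$. So at $\tau=c$ the left side is at most $2Kcm\ln(2m)=\mathcal O(K^2d^8)$. To pass from $\tau$ to $2\tau$, we distinguish two cases.

- *Suppose $F(2\tau)-F(\tau)\geq c$.* Then Eq. (9) gives $\bar F(2\tau)-F(2\tau)\leq\bar F(\tau)-F(\tau)$.

- *Suppose $F(2\tau)-F(\tau)<c$.* Then some $t\in[\tau,2\tau)$ has $F(t+1)-F(t)\leq c/\tau\leq1$. By Eq. (6), $\delta(t)^2\leq36^2Kc/\tau$. Using Eq. (8) for all $s<2\tau$ gives
$$\bar J_{2\tau}\leq324\,m\,e^{56\cdot36^2\,mK^2c}J_t .$$
Since $F(t)\leq F(2\tau)$, we obtain
$$\bar F(2\tau)-F(2\tau)\leq m\ln(324m)+56\cdot36^2\,m^2K^2c=\mathcal O(K^2d^8).$$

In the first case the difference does not grow. In the second it obeys a bound that is independent of $\tau$. This proves Eq. (11).

**Step 5: Conclusion.** Equations (10) and (11) give $F(2\tau)-F(\tau)\leq Q+3c$.

Let $L\geq4(Q+3c)$, and choose $\tau$ with $2\tau\leq L<4\tau$. Some $t\in[\tau,2\tau)$ satisfies $F(t+1)-F(t)\leq4(Q+3c)/L\leq1$. By Eq. (6) and the monotonicity of $\delta$, we have $\delta(L)^2\leq72^2K(Q+3c)/L$. Thus there is a universal $C_0$ with

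$$\delta(L)\leq\sqrt{C_0\kappa/L}\qquad\text{for all }L\geq C_0\kappa. \tag{12}$$

For $g,g'\in\mathcal B_r$, the matrix $g\oplus g'$ is a product of $r$ doubled layers. It therefore moves $J_L$ by a distance of at most $r\delta(L)$. This is at most $\epsilon$ when $L\geq C_0\kappa r^2/\epsilon^2$. ∎

## Supplementary Note 3: Proof of Theorem 1

Let $h,h'$ be independent and Haar random in the closure of $e^{\mathfrak h}$. Since $\mathcal B_r$ is compact, they act on $\mathcal V$ as elements of $\mathcal B_r$. Apply Theorem 3 to the function $y_0$ of Eq. (4), and average over $h,h'$. This gives

$$\operatorname{Var}_L(\rho,O)\approx_\epsilon\operatorname{Var}_{\boldsymbol\theta,h}\operatorname{Tr}[h\rho_{\boldsymbol\theta}h^\dagger O].$$

Conditionally on $\boldsymbol\theta$, Eq. (1) gives the mean and variance over $h$. The law of total variance then gives Eq. (2).

Now let the layers be palindromic, and fix $j$. Put $y(T,T')=\langle\rho_{\mathfrak h_j},T\rho_{\mathfrak g}\rangle$. We use Lemma 1 on $\mathcal V$, then Theorem 3 averaged over $h,h'$, and finally Eq. (1) with the observable $\rho_{\mathfrak h_j}$:

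$$\frac{\mathcal P_{\mathfrak h_j}(\rho)^2}{d}\leq\mathbb E[y(T,T')^2]\leq e^\epsilon\,\frac{\mathbb E_{\boldsymbol\theta}[\mathcal P_{\mathfrak h_j}(\rho_{\boldsymbol\theta})]\,\mathcal P_{\mathfrak h_j}(\rho)}{\dim\mathfrak h_j}.$$

Hence $\mathbb E_{\boldsymbol\theta}[\mathcal P_{\mathfrak h_j}(\rho_{\boldsymbol\theta})]/\dim\mathfrak h_j\geq e^{-\epsilon}\mathcal P_{\mathfrak h_j}(\rho)/d$. Inserting this into Eq. (2) proves Eq. (3). ∎

## Supplementary Note 4: Proof of Theorem 2

**Lower bounds.** For a given $r$, choose $g,g'\in\mathcal B_r$ that maximize and minimize the loss. Then $y_0(g,g')=2\mathcal A_r$.

For (c), apply Lemma 1 on $\mathcal V\oplus\mathcal V$ to the vectors $a=(\rho_{\mathcal V},\rho_{\mathcal V})$ and $b=(g^{\mathsf T}O_{\mathcal V},-g'^{\mathsf T}O_{\mathcal V})$. Together with Theorem 3, this gives

$$\frac{4\mathcal A_r^2}{2d}\leq\mathbb E[y_0(gT,g'T')^2]\leq2e^\epsilon\operatorname{Var}_L .$$

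For the lower bound in (a), take $r=\lceil\sqrt L\rceil$ and use the notation of Note 2. Equations (7) and (12) give

$$|g\oplus g'|_L^2\leq e^{r\delta(L)}\,18m\,e^{14mKL\delta(L)^2}\leq e^{\mathcal O(K^4d^{10})}.$$

By the Cauchy–Schwarz inequality,

$$4\mathcal A_r^2=y_0(g,g')^2\leq|g\oplus g'|_L^2\;\mathbb E[y_0(T,T')^2]=2\,|g\oplus g'|_L^2\operatorname{Var}_L .$$

**Upper bounds.** We now work on $\mathcal V\oplus\mathbb R$, with the gates acting trivially on $\mathbb R$. From here on, $m=d+1$ and $D=m^2$. Put $a=(\rho_{\mathcal V},1)$, and define the increasing family of seminorms

$$\nu_s(v)=\max_{g\in\mathcal B_s}|\langle v,ga\rangle|,\qquad \mathcal B_0=\{\mathbb 1\}.$$

Fix an integer $p\geq1$, and put $R_0=Dp$ and $\Lambda=(3m^4)^D$. We first show that

$$\nu_{2R_0}\leq\Lambda\,\nu_{R_0}. \tag{13}$$

Choose a basis $g_1,\dots,g_k\in\mathcal B_p$ of the span of $\mathcal B_p$ that has maximal volume. Then $k\leq m^2$. By Cramer's rule, every element of $\mathcal B_p$ has coordinates of modulus at most one in this basis. Consequently, every element of $\mathcal B_{jp}$ is a combination of the $k^j$ words of length $j$ in the $g_i$, with coefficients of modulus at most one.

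Let $\alpha_j$ be the average of $\langle v,ga\rangle^2$ over these words $g$. Then

$$\alpha_j\leq\nu_{jp}(v)^2\leq k^{2j}\alpha_j .$$

Moreover, $\alpha_j=\langle v^{\otimes2},M^ja^{\otimes2}\rangle$ for the $D\times D$ contraction $M=\frac1k\sum_ig_i\otimes g_i$. Lemma 2 gives $\alpha_{2D}\leq9^D\nu_{R_0}(v)^2$, and Eq. (13) follows.

Applying Eq. (13) to $g^{\mathsf T}v$ with $g\in\mathcal B_{(j-1)R_0}$ gives $\nu_{(j+1)R_0}\leq\Lambda\nu_{jR_0}$ for $j\geq1$. So, with $\delta=(\ln\Lambda)/R_0=\ln(3m^4)/p$,

$$\sup_{s\geq0}e^{-\delta s}\nu_s\leq\nu_{R_0}.$$

For $\lambda>0$, define the norm

$$\|v\|=\sup_{s\geq0}e^{-\delta s}\nu_s(v)+\lambda|v|,$$

where $|v|$ is the Euclidean norm. Every gate $g$ lies in $\mathcal B_1$, so $\nu_s(g^{\mathsf T}v)\leq\nu_{s+1}(v)$. The set of gates is closed under transposition. Hence every gate has operator norm at most $e^\delta$.

Let $\mu$ be the midpoint of the range of the loss over $R_0$ layers, and put $b=(O_{\mathcal V},-\mu)$. Then $\nu_{R_0}(b)=\mathcal A_{R_0}$. At depth $L$,

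$$|\ell_{\boldsymbol\theta}-\mu|=\nu_0(T^{\mathsf T}b)\leq\|T^{\mathsf T}\|\,\|b\|\leq\|T^{\mathsf T}\|\,(\mathcal A_{R_0}+\lambda|b|).$$

The matrix $T^{\mathsf T}$ is a product of $KL$ independent random gates. Applying Lemma 4 and letting $\lambda\to0$, we find

$$\operatorname{Var}_L\leq\mathbb E(\ell_{\boldsymbol\theta}-\mu)^2\leq18\exp\!\Big(\frac{27mKL\ln^2(3m^4)}{p^2}\Big)\mathcal A_{R_0}^2 .$$

Given $R\geq m^2$, take $p=\lfloor R/m^2\rfloor\geq R/(2m^2)$. Since $\mathcal A_{R_0}\leq\mathcal A_R$, there is a universal $C_1$ with

$$\operatorname{Var}_L\leq18\,e^{C_1Kd^6L/R^2}\,\mathcal A_R^2 .$$

This proves (b), because $18e<50$. Taking $R=\lceil\sqrt L\rceil$ proves the upper bound in (a). In both cases $R\geq m^2$ once $C\geq16$. ∎

## Supplementary Note 5: Proof of Proposition 1

**Construction.** Group the qubits into $n/2$ pairs, and use three orthonormal states $|0\rangle,|1\rangle,|2\rangle$ of each pair. Let $K=n$. For $0<p\leq1/2$ and integer $j$, define

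$$\psi_j=\sqrt{1-p}\,|0\rangle+\sqrt p\,e^{2\pi ij/K}|1\rangle,\qquad Q_j=|0\rangle\langle0|+|1\rangle\langle1|-|\psi_j\rangle\langle\psi_j| .$$

Let $H_k$ be the sum of $Q_k$ over all pairs. The DLA is a representation of a subalgebra of $\mathfrak u(2)$, so $\dim\mathfrak g\leq4$.

Take $O=\rho=|\varphi\rangle\langle\varphi|^{\otimes n/2}$ with $\varphi=(\psi_0+|2\rangle)/\sqrt2$. This operator is supported on the symmetric subspace of $(\mathbb C^3)^{\otimes n/2}$. The Hermitian operators with that support form an invariant space of dimension $\binom{n/2+2}{2}^2\leq n^4$.

With $N=KL$ and $u_j=e^{i\theta_jQ_j}$, the loss is

$$\ell=\Big|\frac{1+z}2\Big|^{n},\qquad z=\langle\psi_0|u_N\cdots u_1|\psi_0\rangle .$$

Write $\omega=\langle\psi_j|\psi_{j-1}\rangle=1-p+pe^{-2\pi i/K}=|\omega|e^{-i\beta}$. As $p$ runs from $0$ to $1/2$, the phase $\beta$ runs from $0$ to $\pi/K$. Choose $p$ so that $\beta=\pi/N$.

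The bounds $4p/K\leq\sin\beta\leq\beta\leq\tan\beta\leq4\pi p/K$ give

$$\frac1{4L}\leq p\leq\frac\pi{4L}.$$

Put $s^2=1-|\omega|^2$. Then $s^2\leq p(2\pi/K)^2$, so $Ns^2\leq\pi^3/K\leq1/2$.

**Amplitude.** If all angles vanish, then $\ell=1$. If the gate $K/2$ has angle $\pi$ and the others vanish, then $(1+z)/2=(1-2p)^2$ and $\ell\leq1-2p$. Hence $\mathcal A_1\geq p\geq1/(4L)$.

**Variance.** Put $\chi_j=e^{-ij\beta}\psi_j$, so that $\chi_0=\psi_0$ and $\chi_N=-\psi_0$. We have $\chi_{j-1}=|\omega|\chi_j+\zeta_j$, where $\zeta_j$ lies in the range of $Q_j$ and has norm $s$. Therefore

$$u_j\chi_{j-1}-\chi_j=(|\omega|-1)\chi_j+e^{i\theta_j}\zeta_j .$$

Telescoping gives

$$1+z=(|\omega|-1)\sum_{j=1}^N\langle\psi_0|u_N\cdots u_{j+1}|\chi_j\rangle+\sum_{j=1}^Ne^{i\theta_j}\langle\psi_0|u_N\cdots u_{j+1}|\zeta_j\rangle .$$

The first term has modulus at most $Ns^2\leq1/2$. Read in the order $j=N,\dots,1$, the second sum is a martingale with increments of modulus at most $s$. Azuma's inequality, applied to its real and imaginary parts, shows that its modulus exceeds $1/2$ with probability at most

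$$4e^{-1/(16Ns^2)}\leq4e^{-n/(16\pi^3)}\leq4e^{-n/500}.$$

Outside this event, $|1+z|\leq1$ and $\ell\leq2^{-n}$. Since always $0\leq\ell\leq1$, we conclude that

$$\operatorname{Var}_L\leq\mathbb E\,\ell^2\leq4^{-n}+4e^{-n/500}<5e^{-n/500}.\qquad∎$$

The phenomenon persists when $O\in i\mathfrak g$. Append the generator $\lambda O$ to each layer. The DLA then contains $iO$ and has dimension at most $n^4+4$. The amplitude cannot decrease, and by continuity the variance bound still holds for small $\lambda>0$.
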